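# Limit Points and Sharp Rates of Learning Automata with Vanishing Perturbations in Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper analyzes linear reward-inaction learning in finite weighted potential games with positive payoffs, without any genericity assumption. The step size is of order $k^{-\nu}$, with $1/2<\nu<1$, and each agent perturbs its strategy with a locally determined probability of at most $k^{-1+o(1)}$. We show that the strategies converge almost surely to a single profile on whose support the potential is constant. All other stationary points are avoided, however degenerate they are. The distance to the limit is $O(k^{1/2-\nu}\sqrt{\log\log k})$, and the potential is within $k^{-\nu+o(1)}$ of its limit. These exponents do not depend on the game, and neither can be improved over this class. If the perturbation is of order $1/k$ near the boundary of the simplex, the limit is an exact Nash equilibrium, and a strict one when the game has no ties. The main tool is an exact counterpart of Liouville's theorem for the stochastic recursion.

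## I. INTRODUCTION

Learning automata are among the simplest models of agents that adapt to one another while observing only their own actions and payoffs. When a potential aligns their interests, one expects them to settle on an equilibrium. This paper asks whether they settle on a single profile, which profiles can occur, and how fast these are approached, when the potential may be arbitrarily degenerate.

Unperturbed reward-inaction learning can be absorbed at profiles that are not Nash equilibria [4], [5]. Chasparis, Shamma and Rantzer [1], [2] addressed this with a local, state-dependent perturbation. Their main result [1, Theorem 7.1] gives convergence to an invariant set in a *neighborhood* of the stationary points. It requires a Lyapunov function, which potential games provide, and it requires that vertices be the only stationary points on the boundary. The latter condition fails whenever a proper subgame is a $2\times2$ coordination game. Mixed equilibria are excluded only under further second-order conditions, which are described in [3] as impractical to verify beyond two players. No rate is given.

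Other general methods leave the degenerate case open. Pemantle's non-convergence theorem [6] requires linear instability. Arguments based on the Łojasiewicz inequality give convergence of stochastic gradient iterates for $\nu>3/4$ [7] and for $\nu>2/3$ [8], but they allow saddle points as limits. Among other learning rules, multiplicative weights selects pure equilibria in generic congestion games [9]. Convergence in potential games is known for exponential weights with bandit feedback [10], and for alternating regret matching with full expected payoffs [11]. Volume preservation rules out asymptotic stability of mixed equilibria in continuous time [12], [13]. The stochastic analogue in [14], proved by other means, concerns stability and does not exclude convergence with positive probability.

We keep the update rule of [1], with $1/2<\nu<1$, and let the perturbation decay at least as fast as $k^{-1+o(1)}$. The classical unperturbed scheme is included. For every finite weighted potential game with positive payoffs and every initial condition, we prove that the following hold almost surely (Theorem 7.1 and Corollary 8.1).

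1. The strategies converge to a single profile $x^*$, and the potential is constant on its support. In particular, $x^*$ is pure if the game has no ties.
2. The distance to $x^*$ is $O(k^{1/2-\nu}\sqrt{\log\log k})$, and this order is exact whenever $x^*$ is not pure. The potential converges at rate $k^{-\nu+o(1)}$. No Łojasiewicz exponent enters, although the implied constants are random and depend on the game.
3. If the perturbation is of order $1/k$ near the boundary, $x^*$ is an exact Nash equilibrium.

For the constant perturbation of [1], still with $\nu<1$, we also remove the second-order conditions used there to exclude interior equilibria (Proposition 8.2). We do not treat $\nu=1$, and the main theorem does not cover non-potential games that admit a Lyapunov function.

The proof starts from the classical invariant measure of the replicator flow [12]. We show that this measure is exactly subinvariant for the discrete stochastic recursion, a fact we have not found in the literature. It follows that payoff differences rarely exhibit cancellation, which forces any slow trajectory to be self-similar. Such a trajectory is confined to sets of small measure, and is therefore excluded.

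Sections II and III introduce the terminology and the learning scheme. Section IV collects background estimates, and Section V develops the non-concentration tools. Sections VI and VII treat the unperturbed and the perturbed dynamics. Section VIII specializes the results and discusses sharpness, and Section IX concludes.

*Notation:*

- $|\cdot|$ is the Euclidean norm, and $e_s$ is the $s$th unit vector.
- $a_k\preceq b_k$ means that $a_k=O(k^\delta b_k)$ for every $\delta>0$.
- A *block* is a set of times $\{k,\dots,2k-1\}$, and $\langle a\rangle_k=k^{-1}\sum_{j=k}^{2k-1}a_j$.
- $C$ and $c$ are large and small positive constants that may change between occurrences. In pathwise arguments they may depend on the path.

## II. TERMINOLOGY

*1) Game:* Agent $i\in\{1,\dots,n\}$ has a set $\mathcal A_i$ of $m_i$ actions and a payoff $R_i:\mathcal A\to\mathbb R$, where $\mathcal A=\prod_i\mathcal A_i$. A *subgame* is a product $B=\prod_iB_i$ of nonempty sets $B_i\subseteq\mathcal A_i$. The game has *no ties* if no agent is indifferent between two of its actions against a pure profile of the others.

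*2) Strategies:* Let $\boldsymbol\Delta$ be the product of the agents' probability simplices, and $\boldsymbol\Delta^\circ$ its relative interior. Put $\pi_\alpha(x)=\prod_ix_{i\alpha_i}$. Let $U_{is}(x)$ be the expected payoff of action $s$ against $x_{-i}$, and put
$$u_i=\sum_sx_{is}U_{is},\qquad h_{is}=U_{is}-u_i,\qquad g_{is}=x_{is}h_{is}.$$
Thus $g$ is the replicator vector field. The strategy $x_i$ is a *best reply* if $h_{is}(x)\le0$ for all $s$, and $x$ is a *Nash equilibrium* if this holds for all $i$. A pure equilibrium is *strict* if every unilateral deviation lowers the deviator's payoff.

*Definition 2.1 (Weighted potential game [15]):* The game is a weighted potential game if there are $\phi:\mathcal A\to\mathbb R$ and $w_i>0$ such that, for all $i,s,q,\alpha_{-i}$,
$$R_i(s,\alpha_{-i})-R_i(q,\alpha_{-i})=w_i\,[\phi(s,\alpha_{-i})-\phi(q,\alpha_{-i})].$$

Let $f=\sum_\alpha\phi(\alpha)\pi_\alpha$, regarded as a multilinear form in $x_1,\dots,x_n$. Then
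$$g_{is}=w_i\Big(\sum_{\alpha:\alpha_i=s}\phi(\alpha)\pi_\alpha-x_{is}f\Big),\tag{1}$$
and the derivative of $f$ along $g$ is
$$\Gamma=\sum_i\frac1{w_i}\sum_sx_{is}h_{is}^2=\sum_i\frac1{w_i}\sum_{s<q}x_{is}x_{iq}(U_{is}-U_{iq})^2.\tag{2}$$
In particular, $|g_{is}|\le C\sqrt{x_{is}\Gamma}$.

*Definition 2.2 (Flat profile):* A profile $x$ is *flat* if $\phi$ is constant on $\{\alpha:\pi_\alpha(x)>0\}$.

Pure profiles are flat. In a game without ties they are the only flat profiles.

## III. PERTURBED LEARNING AUTOMATA

### A. Reward-inaction scheme

At time $k$, the agents independently draw actions $\alpha_i(k)$ from the distributions
$$\sigma_{is}(k)=(1-\zeta_i(k))\,x_{is}(k)+\zeta_i(k)/m_i,$$
where $\zeta_i(k)\in[0,1]$ is a function of $k$ and $x_i(k)$. As in [1], they update
$$x_i(k+1)=x_i(k)+\epsilon_kR_i(\alpha(k))\,[e_{\alpha_i(k)}-x_i(k)],\qquad\epsilon_k=\frac1{k^\nu+1}.\tag{3}$$

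*Assumption 3.1 (Payoffs and step size):* All payoffs lie in an interval $[R_{\min},R_{\max}]\subset(0,\infty)$, and $1/2<\nu<1$.

The process starts from an arbitrary point of $\boldsymbol\Delta$ at a time $k_0\ge3$ with $\epsilon_{k_0}R_{\max}<1$. The projection used in [1] is inactive from that time on. We write $\mathcal F_k$ for the history before $\alpha(k)$ is drawn, and $\mathbb E_k$ for the corresponding conditional expectation. We also set
$$\tau=1-\nu,\qquad t_k=\sum_{j=k_0}^{k-1}\epsilon_j\asymp k^\tau,\qquad\ell_k=k^{1/2-\nu}\sqrt{\log\log k}.$$

### B. Vanishing perturbation

*Assumption 3.2 (Perturbation level):* There is a deterministic sequence $\lambda_k\preceq1/k$ such that $\zeta_i(k)\le\lambda_k$ for all $i$ and $k$.

Under this assumption,
$$x(k+1)=x(k)+\epsilon_k\,[g(x(k))+\xi_k+O(\lambda_k)],\tag{4}$$
where the $\xi_k$ are bounded martingale differences.

Assumption 3.1 holds throughout. Assumption 3.2 and the existence of a weighted potential are assumed everywhere except in Section V and Proposition 8.2.

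## IV. BACKGROUND CONVERGENCE ANALYSIS

### A. Martingale estimates

We use two standard consequences of the Robbins–Siegmund theorem [16].

*Proposition 4.1 (Summable drifts):* The following implications hold almost surely.

a) Let $W_k$ be bounded and adapted. If the negative parts of $\mathbb E_k[W_{k+1}-W_k]$ are summable, then so are the positive parts, and $W_k$ converges.

b) Let $X_k\ge0$ be $\mathcal F_{k+1}$-measurable. If $\sum_k\mathbb E_kX_k<\infty$, then $\sum_kX_k<\infty$.

*Lemma 4.1 (Noise):* Let $X_k$ be $\mathcal F_{k+1}$-measurable and uniformly bounded, with $\mathbb E_kX_k=0$.

a) Suppose that $\mathbb E_kX_k^2\le Cv_k$ with $v_k$ adapted, and let $\eta_k\in(0,1]$ be deterministic. Almost surely, for all large $k$ and all $l>k$,
$$\Big|\sum_{j=k}^{l-1}\epsilon_jX_j\Big|\le\eta_k\sum_{j=k}^{l-1}\epsilon_jv_j+\frac{C\epsilon_k\log k}{\eta_k}.$$

b) Almost surely, $\limsup_k\ell_k^{-1}|\sum_{j\ge k}\epsilon_jX_j|$ is finite. It is positive if $\mathbb E_kX_k^2$ has a positive limit.

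*Proof:* a) Put $\beta=c\eta_k/\epsilon_k$ with $c$ small. Since $e^z\le1+z+z^2$ for $|z|\le1$, both processes $\exp\big(\beta\sum_{j=k}^{l-1}\epsilon_j(\pm X_j-\eta_kv_j)\big)$ are supermartingales in $l$. Each has probability at most $k^{-2}$ of ever exceeding $k^2$. Apply the Borel–Cantelli lemma.

b) By the martingale law of the iterated logarithm [17], $\sum_{j<k}X_j=O(\sqrt{k\log\log k})$, and $O$ cannot be replaced by $o$ when the conditional variances have a positive limit. Summation by parts gives $D_k:=\sum_{j\ge k}\epsilon_jX_j=O(\ell_k)$. If $D_k=o(\ell_k)$, then summing $X_j=(D_j-D_{j+1})/\epsilon_j$ by parts gives $\sum_{j<k}X_j=o(\sqrt{k\log\log k})$. ∎

### B. Convergence of the potential

For a polynomial $P$ on a product of simplices, let $\Gamma_P(x)=\sum_i\operatorname{Var}_{s\sim x_i}(\partial P/\partial x_{is})$. Under the classical substitution $x_{is}=v_{is}^2$, the quantity $4\Gamma_P$ is the squared gradient of an analytic function on a product of spheres. The Łojasiewicz gradient inequality [18] and compactness therefore give the following.

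*Proposition 4.2 (Łojasiewicz inequality):* The polynomial $P$ takes finitely many values on $\{\Gamma_P=0\}$, called its *critical values*. For every real $P_0$, there are $\vartheta\in(1,2)$ and $c>0$ such that $\Gamma_P\ge c|P-P_0|^\vartheta$ wherever $|P-P_0|\le c$.

Note that $\Gamma\asymp\Gamma_f$. Write $f_k=f(x(k))$ and $\Gamma_k=\Gamma(x(k))$, and put
$$T_k=\sum_{j\ge k}\epsilon_j\Gamma_j,\qquad\gamma=\tfrac15\min\{\tau/2,\,2\nu-1\}.$$
By multilinearity, $f_{k+1}-f_k=\epsilon_kZ_k+N_k$, where, with $x=x(k)$ and $\alpha=\alpha(k)$,
$$Z_k=\sum_i\frac{R_i(\alpha)}{w_i}h_{i\alpha_i}(x),\qquad N_k=\sum_{|I|\ge2}\Big(\prod_{i\in I}\epsilon_kR_i(\alpha)\Big)f\big((e_{\alpha_i}-x_i)_{i\in I},x_{-I}\big).\tag{5}$$

*Lemma 4.2 (Preliminary rate):* Almost surely, $f_k$ converges to a critical value $f^*$, and $T_k+|f_k-f^*|=O(k^{-5\gamma})$. Moreover, for all large $k$, we have $|g(x(k))|\le k^{-\gamma}$ and
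$$|f^*-f_k-T_k|\le\tfrac12T_k+\sum_{j\ge k}|N_j|+k^{-\nu+o(1)}.\tag{6}$$

*Proof:* We have $\mathbb E_kZ_k=\Gamma_k+O(\lambda_k)$, $\mathbb E_kZ_k^2\le C(\Gamma_k+\lambda_k)$ and $|N_k|\le C\epsilon_k^2$. Lemma 4.1a with $\eta_k=1/2$ gives
$$\Big|f_l-f_k-\sum_{j=k}^{l-1}\epsilon_j\Gamma_j\Big|\le\frac12\sum_{j=k}^{l-1}\epsilon_j\Gamma_j+\sum_{j\ge k}|N_j|+k^{-\nu+o(1)}.$$
Since $f$ is bounded, $T_k$ is finite. Hence $f_k$ is a Cauchy sequence, and (6) follows.

By (6) and Proposition 4.2, $T_k\le C\sqrt{\Gamma_k}+Ck^{1-2\nu}$ for large $k$. The block starting at $k$ contains a time $j$ with $\Gamma_j\le Ck^{-\tau}$. Thus $T_{2k}\le T_j=O(k^{-5\gamma})$, and (6) gives the same bound for $|f_k-f^*|$.

Finally, $\Gamma_j\ge\Gamma_k-C(t_j-t_k)$ for $j\ge k$, which implies $\Gamma_k^2\le CT_k$. Therefore $\Gamma_k\to0$, so $f^*$ is critical, and $|g(x(k))|\le CT_k^{1/4}=o(k^{-\gamma})$. ∎

## V. NON-CONCENTRATION OF THE DYNAMICS

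### A. A subinvariant measure

On $\boldsymbol\Delta^\circ$, define the infinite measure
$$\mu(dx)=\prod_i\frac{dx_{i1}\cdots dx_{i,m_i-1}}{x_{i1}\cdots x_{im_i}}.$$
It does not depend on which coordinate of each agent is omitted. For any choice of reference actions $q_i$, it is Lebesgue measure in the log-ratio coordinates $\log(x_{is}/x_{iq_i})$.

*Proposition 5.1 (Discrete Liouville inequality):* Consider the unperturbed dynamics, $\zeta_i\equiv0$. If the law of $x(k)$ is at most $M\mu$ for a constant $M$, then so is the law of $x(k+1)$.

*Proof:* Let $\Phi_\alpha$ be the map (3) when $\alpha$ is played. Use the coordinates $(x_{is})_{s\ne\alpha_i}$. In these coordinates,
$$\pi_\alpha\,\mu=\prod_i\prod_{s\ne\alpha_i}\frac{dx_{is}}{x_{is}},$$
and $\Phi_\alpha$ multiplies $x_{is}$ by the constant $1-\epsilon_kR_i(\alpha)$. Hence the image of $\pi_\alpha\mu$ under $\Phi_\alpha$ is the restriction of $\pi_\alpha\mu$ to $\Phi_\alpha(\boldsymbol\Delta^\circ)$. Sum over $\alpha$ and use $\sum_\alpha\pi_\alpha=1$. ∎

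The *reference process* is the unperturbed process whose initial law is the normalized restriction of $\mu$ to a fixed compact set of positive measure. Denote its law by $\mathbb Q$. For a subgame $B$, define $\mathbb Q_B$ in the same way on the corresponding face of $\boldsymbol\Delta$. Put
$$K_k=\{x:x_{is}\ge1/k\text{ for all }i,s\},\qquad\mathcal S=\{x(k)\in K_k\text{ for all large }k\}.$$
In log-ratio coordinates, $K_k$ lies in a cube of side $2\log k$.

*Corollary 5.1 (Block averages):* Let $\psi_k\ge0$ be Borel functions with $\int_{K_k}\psi_k\,d\mu\preceq k^{-b}$. Then, $\mathbb Q$-almost surely on $\mathcal S$, the block averages of $\psi_j(x(j))$ are $\preceq k^{-b}$.

*Proof:* By Proposition 5.1, for each $\delta>0$ a tail of the series $\sum_jj^{b-1-\delta}(\psi_j1_{K_j})(x(j))$ has finite expectation. ∎

### B. Absence of cancellation

For a multilinear form $Q=\sum_\alpha c_\alpha\pi_\alpha$, put $Q^\#=\sum_\alpha|c_\alpha|\pi_\alpha$.

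*Lemma 5.1 (Cancellation is rare):* If $Q\not\equiv0$ and $0<p<1$, then $\int_{K_k}(Q^\#/|Q|)^p\,d\mu\preceq1$.

*Proof:* First consider one agent with at least two actions, and a coefficient $c_s\ne0$. Choose a reference action $q\ne s$, and fix all log-ratios except $\theta=\log(x_s/x_q)$. Then $|c_sx_s/Q|=|1+\beta e^{-\theta}|^{-1}$ for some real $\beta$. A translation of $\theta$ reduces to $\beta\in\{0,1,-1\}$. Hence the $p$th power has integral $O(\log k)$ over any interval of length $2\log k$. Integrating over the other log-ratios gives a bound polynomial in $\log k$, *uniformly in the coefficients*. For an agent with one action the ratio equals $1$.

In general, fix $\alpha$ with $c_\alpha\ne0$, and let $Q_i=Q(e_{\alpha_1},\dots,e_{\alpha_i},x_{i+1},\dots,x_n)$. Almost everywhere,
$$\frac{c_\alpha\pi_\alpha}{Q}=\prod_{i=1}^n\frac{x_{i\alpha_i}Q_i}{Q_{i-1}}.$$
The $i$th factor depends only on $x_i,\dots,x_n$, and as a function of $x_i$ it has the one-agent form. Integrate the $p$th power over $x_1,x_2,\dots,x_n$ in this order, and sum over $\alpha$. ∎

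### C. Comparison with the reference process

The next lemma removes the need for a random initial condition. It uses a second process driven by the same actions, an idea familiar from distance-diminishing learning models [19], and a standard entropy criterion for absolute continuity.

Fix a subgame $B$ and maps $\iota_i:\mathcal A_i\to B_i$ that are the identity on $B_i$. The *shadow* $\tilde x$ starts from the initial law of $\mathbb Q_B$, independently of the original process. It follows (3) with the actions $\tilde\alpha_i(k)=\iota_i(\alpha_i(k))$, so it stays in the relative interior of the face $B$. Let $\tilde\sigma_i(k)$ be the image of $\sigma_i(k)$ under $\iota_i$, and put
$$H_k=\sum_i\sum_{s\in B_i}\frac{(\tilde\sigma_{is}(k)-\tilde x_{is}(k))^2}{\tilde x_{is}(k)}.$$

*Lemma 5.2 (Transfer of null sets):* If $\mathcal N$ is a $\mathbb Q_B$-null set of paths, then $\mathbb P[\tilde x\in\mathcal N,\ \sum_kH_k<\infty]=0$.

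*Proof:* Include $\tilde x(k_0)$ in the history, so that $H_k$ is known before the draw at time $k$. Fix an integer $M$. From the first $k$ with $\sum_{j\le k}H_j>M$ onward, let the shadow draw its own actions from $\tilde x(k)$.

Relative entropy is bounded by the $\chi^2$-divergence and is additive over agents. Hence, before the switch, the conditional law of $\tilde\alpha(k)$ has relative entropy at most $H_k$ with respect to $\pi(\tilde x(k))$. From the switch on, this relative entropy is zero. By convexity, conditioning only on the shadow's own past does not increase its expectation.

By the chain rule, the law of the modified shadow has relative entropy at most $M$ with respect to $\mathbb Q_B$. It therefore gives $\mathcal N$ probability zero. The two shadows coincide on $\{\sum_kH_k\le M\}$, and $M$ is arbitrary. ∎

## VI. CONVERGENCE OF UNPERTURBED DYNAMICS

*Proposition 6.1 (Reference process):* $\mathbb Q$-almost surely on $\mathcal S$, the process converges to a flat profile $x^*$, and
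$$|f(x(k))-f(x^*)|\preceq k^{-\nu},\qquad\limsup_{k\to\infty}\frac{|x(k)-x^*|}{\ell_k}<\infty.\tag{7}$$
The upper limit is positive if $x^*$ is not pure.

*Proof:* There are finitely many possible values of $f^*$. We fix one and subtract it from $\phi$, so that $f^*=0$. We then argue along a path, discarding countably many null events. Let
$$b=\sup\{b'\le\nu:\ T_k+|f_k|=O(k^{-b'})\}.$$
Then $T_k+|f_k|\preceq k^{-b}$, and $b>0$ by Lemma 4.2. The main task is to show that $b=\nu$.

**Step 1: Consequences of Lemma 5.1.** Let $\Lambda\ge1$ be the largest of the ratios $Q^\#/|Q|$ over the nonzero forms $Q$ among $f$ and the differences $U_{is}-U_{iq}$. (Put $\Lambda=1$ if there are none.) Lemma 5.1 and Corollary 5.1 give $\langle\Lambda^p\rangle_k\preceq1$ for every $p\in(0,1)$.

Put $G=f^\#$. Since $G\le CG^p\le C\Lambda^p|f|^p$, letting $p\uparrow1$ gives
$$\langle G\rangle_k\preceq k^{-b}.\tag{8}$$
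If $\alpha$ and $\alpha'$ differ in one agent's action and $\phi(\alpha)\ne\phi(\alpha')$, then (2) gives
$$\pi_\alpha\pi_{\alpha'}\le C\Lambda^2\Gamma.\tag{9}$$

The value of $f$ that appears in (5) is bounded in modulus by $G((e_{\alpha_i}+x_i)_{i\in I},x_{-I})$, whose conditional mean is $2^{|I|}G(x)$. Thus $\mathbb E_k|N_k|\le C\epsilon_k^2G(x(k))$. By (8) and Proposition 4.1b, $\sum_kk^\beta|N_k|<\infty$ for every rational $\beta<b+2\nu-1$.

Suppose that $b<\nu$. Then $\phi\not\equiv0$, and (6) becomes $|f_k+T_k|\le T_k/2+O(k^{-b-c})$. This has the following consequence.

> **(O)** There is no $c'>0$ such that every late block contains a time $j$ with $|f_j|=O(j^{-b-c'})$.

Indeed, at such times $T_j$ would satisfy a bound with an exponent larger than $b$. By monotonicity, so would $T_k$ for all $k$, and hence so would $|f_k|$. This contradicts the definition of $b$.

For a small rational $\omega>0$, call a time $j$ *regular* if $\Lambda(x(j))\le j^\omega$ and $\Gamma_j\le j^{\omega-b-\tau}$. We have $\langle\Gamma\rangle_k\le CT_kk^{-\tau}$. By Markov's inequality, the fraction of irregular times in the block starting at $k$ is therefore $\preceq k^{-\omega}$. At regular times, (9) reads
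$$\pi_\alpha\pi_{\alpha'}\le Cj^{3\omega-b-\tau}.\tag{10}$$

**Step 2: Convergence to a flat profile.** We claim that $b>\tau$. Suppose that $b\le\tau$. Then $b<\nu$, so (O) applies.

At a regular time $j$, let $\alpha$ maximize $\pi_\alpha$ subject to $\phi(\alpha)\ne0$. For $\omega<b$, we have $\pi_\alpha\le CG\le Cj^\omega|f_j|\to0$. Some factor $x_{i\alpha_i}$ is at most $\pi_\alpha^{1/n}$. Replace $\alpha_i$ by agent $i$'s most probable action. The resulting profile satisfies $\pi_{\alpha'}\ge\pi_\alpha^{1-1/n}/m_i>\pi_\alpha$ for large $j$, and so $\phi(\alpha')=0$. By (10),
$$|f_j|\le C\pi_\alpha\le Cj^{-(2b-3\omega)/(2-1/n)}.$$
For small $\omega$, this contradicts (O), and the claim follows.

By (1), $|g|\le CG$. Hence (8) gives
$$\sum_{j\ge k}\epsilon_j|g(x(j))|\preceq k^{\tau-b}.\tag{11}$$
By (4) and Lemma 4.1b, $x(k)$ converges to some $x^*$, with $|x(k)-x^*|=O(k^{-c})$. By (8), $G(x^*)=0$, so $x^*$ is flat.

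If $b=\nu$, the sum in (11) is $o(\ell_k)$, and Lemma 4.1b gives (7). If moreover $0<x^*_{is}<1$, the conditional variance of the $(i,s)$ coordinate of $\xi_k$ has a positive limit. This gives the last assertion.

It remains to exclude $\tau<b<\nu$, which we assume from now on.

**Step 3: Terms of a single degree dominate.** Let $J=\{(i,s):x^*_{is}=0\}$. Write $x=(y,z)$, where $y$ collects the coordinates in $J$. Take $2\omega<\nu-b$.

The conditional variance of the $(i,s)$ coordinate of $\xi_k$ is at most $Cx_{is}(k)$. Apply Lemma 4.1a with $\eta_k=k^{-\tau-\omega}$. For $k\le l\le2k$, the noise part $M_{k,l}$ of $y(l)-y(k)$ satisfies
$$|M_{k,l}|\le Ck^{-\omega}\Big(\sup_{j\ge k}|y(j)|+k^{\tau-b}\Big).$$
Sum over consecutive blocks, and use (11) and $y(k)\to0$. This gives $|y(k)|\le k^{\tau-b+o(1)}+Ck^{-\omega}\sup_{j\ge k}|y(j)|$. Taking suprema yields $|y(k)|\preceq k^{\tau-b}$.

Put $a=b/\tau-1>0$ and $r=1+1/a$, and write $t=t_k$. Then $ar=1+a$, and
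$$|y(k)|\preceq t^{-a},\qquad T_k+|f_k|\preceq t^{-1-a},\qquad M_{k,l}=O(t^{-a-c}).\tag{12}$$

Define the *degree* of $\alpha$ as the number of agents $i$ with $(i,\alpha_i)\in J$. Profiles of degree zero have $\phi(\alpha)=0$. We claim that, for small $\omega$ and at regular times,
$$\phi(\alpha)\pi_\alpha=O(t^{-1-a-c})\quad\text{whenever the degree of }\alpha\text{ differs from }r.\tag{13}$$

For degrees above $r$, this follows from (12). For the others, let $d\ge1$ be the largest integer strictly below $r$. Let $\alpha$ maximize $\pi_\alpha$ among the profiles of degree at most $d$ with $\phi(\alpha)\ne0$, if there are any. The coordinates of $z$ are bounded away from zero. Hence some factor $x_{i\alpha_i}$ with $(i,\alpha_i)\in J$ is at most $C\pi_\alpha^{1/d}$.

Replace this action by one in the support of $x_i^*$. The new profile $\alpha'$ has smaller degree and larger probability, so $\phi(\alpha')=0$. Also, $\pi_{\alpha'}\ge C^{-1}\pi_\alpha^{1-1/d}$. By (10),
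$$\pi_\alpha^{2-1/d}\le Ct^{-2-a+3\omega/\tau}.$$
The inequality $(2+a)/(2-1/d)>1+a$ is equivalent to $d<r$. This proves (13).

By (13) and (O), $r$ must be an integer, so $r\ge2$. For the same reason,
$$\text{for every }c'>0,\quad|y(k)|\ge t_k^{-a-c'}\ \text{ infinitely often.}\tag{14}$$

**Step 4: Reduction to a homogeneous equation.** Let $F(y,z)$ be the sum of the terms of $f$ of degree $r$. Put
$$V^z_{is}(y)=w_i\,y_{is}\,\frac{\partial F}{\partial y_{is}}(y,z),\qquad V=V^{z^*},$$
where $x^*=(0,z^*)$. Both $F$ and $V^z$ are homogeneous of degree $r$ in $y$. By (1), (12) and (13), at regular times the $y$-component of $g$ equals $V(y)+O(t^{-1-a-c})$.

For the irregular times of a block, use $|g_{is}|\le C\sqrt{x_{is}\Gamma}$ and the Cauchy–Schwarz inequality. For $(i,s)\in J$,
$$\sum_{\text{irregular }j}\epsilon_j|g_{is}(x(j))|\preceq\big(k^{-\omega}t^{1-a}\big)^{1/2}\big(t^{-1-a}\big)^{1/2}=k^{-\omega/2}t^{-a}.$$
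The corresponding sum of $\epsilon_j|V(y(j))|$ is $\preceq k^{-\omega}t^{-a}$. Therefore, for some $c\in(0,1)$,
$$y(l)-y(k)=\sum_{j=k}^{l-1}\epsilon_jV(y(j))+O(t_k^{-a-c}),\qquad k\le l\le2k.$$

Interpolate the points $(t_k,y(k))$ linearly along a subsequence whose gaps in $t$ are asymptotic to $t^{1-c/2}$. Within a gap, $y$ varies by at most $t^{-a-c/2+o(1)}$, and the relevant Lipschitz constant of $V$ is at most $t^{-1+o(1)}$. After decreasing $c$, the interpolating curve $Y$, which has positive coordinates, satisfies
$$Y(t_k)=y(k)+O(t_k^{-a-c}),\qquad\dot Y=V(Y)+O(t^{-1-a-c})\ \text{ a.e.}\tag{15}$$

**Step 5: Self-similar decay.** Put $S(y)=\sum_{(i,s)\in J}y_{is}/w_i$ and $\rho(y)=-F(y,z^*)/S(y)^r$. The vector $\bar y=(y_{is}/(w_iS))$ lies in a simplex, and $\rho=-P(\bar y)$ for the polynomial $P(\bar y)=F((w_i\bar y_{is}),z^*)$. By Euler's identity, exact solutions of $\dot y=V(y)$ satisfy
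$$\frac{d}{dt}S^{1-r}=r(r-1)\rho,\qquad\frac d{dt}\log S=-r\rho S^{r-1},\qquad\dot\rho=-S^{r-1}\Gamma_P(\bar y)\le0.\tag{16}$$

Along $Y$, the derivative of $S^{1-r}$ is bounded as long as $S\ge t^{-a-c/r}$, that is, as long as $S^{1-r}\le t^{1+c(r-1)/r}$. The derivative of the right side tends to infinity, and by (14) the inequality holds at arbitrarily late times. It therefore holds at all late times. Consequently $S^{1-r}=O(t)$, or equivalently $S\ge C^{-1}t^{-a}$. By (15), the three identities in (16) then hold along $Y$ with errors $O(t^{-c})$, $O(t^{-1-c})$ and $O(t^{-1-c})$, respectively.

The third identity shows that the bounded function $\rho(Y(t))$ has a limit $\rho_\infty$. Since $S\to0$, the second gives
$$\int^\infty\max\{\rho,0\}\,S^{r-1}\,dt=\infty.\tag{17}$$
Hence $\rho_\infty\ge0$.

Suppose that $\rho_\infty=0$. For large $C$, the function $\tilde\rho=\rho+Ct^{-c}$ decreases strictly to zero, with derivative at most $-S^{r-1}\Gamma_P$. At late times with $\rho\ge t^{-c}$, we have $\tilde\rho=O(\rho)$, and Proposition 4.2 gives
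$$-\frac d{dt}\tilde\rho^{\,2-\vartheta}\ge C^{-1}\rho S^{r-1}.$$
These times contribute a finite amount to (17). At the remaining times, the integrand is at most $t^{-1-c+o(1)}$ by (12). This contradicts (17).

Thus $\rho_\infty>0$, and the first identity gives $S(Y(t))\asymp t^{-a}$.

**Step 6: The state would determine the time.** For $y$ with positive coordinates, let $\mathcal T(y,z)\in(0,\infty]$ be the maximal *backward* existence time of the solution of $\dot y=V^z(y)$ through $y$. This function is lower semicontinuous. By homogeneity,
$$\mathcal T(e^\theta y,z)=e^{-(r-1)\theta}\,\mathcal T(y,z).\tag{18}$$
The identities (16) hold for every parameter $z$, with $\rho^z=-F(\cdot,z)/S^r$. Since $\rho^z$ does not decrease in backward time,
$$\mathcal T(y,z)\le\frac{S(y)^{1-r}}{r(r-1)\rho^z(y)}\qquad\text{if }\rho^z(y)>0.\tag{19}$$

Obtain $(\hat y,\hat z)$ from $x=(y,z)$ by dividing the coordinates of each agent $i$ by $\sum_{s:(i,s)\notin J}x_{is}$. After decreasing $c$, we have $\hat y(k)=Y(t_k)+O(t_k^{-a-c})$ and $\hat z(k)=z^*+O(t_k^{-c})$.

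Let $\tilde Y$ solve $\dot y=V^{\hat z(k)}(y)$ with $\tilde Y(t_k)=\hat y(k)$. For $t\le t_k$, put $D(t)=t^a|\tilde Y(t)-Y(t)|$. As long as $D\le1$, both curves are $O(t^{-a})$, and there the vector fields have Lipschitz constant $O(1/t)$. Hence
$$|\dot D|\le CD/t+Ct^{-1-c},\qquad D(t_k)=O(t_k^{-c}).$$
Gronwall's inequality gives $D(t)\le C(t_k/t)^Ct^{-c}$.

For small $\kappa>0$, it follows that $\tilde Y$ exists on $[t_k^{1-2\kappa},t_k]$, and that $D\to0$ uniformly on this interval as $k\to\infty$. At its left endpoint, $S(\tilde Y)^{1-r}=O(t_k^{1-2\kappa})$ and $\rho^{\hat z(k)}(\tilde Y)\to\rho_\infty>0$. By (19), $\mathcal T(\hat y(k),\hat z(k))=t_k+O(t_k^{1-2\kappa})$. Thus, for some rational $\kappa>0$ and all large $k$,
$$x(k)\in\mathcal E_k:=\{x:|\mathcal T(\hat y,\hat z)-t_k|\le t_k^{1-\kappa}\}.\tag{20}$$

Use log-ratio coordinates with reference actions outside $J$. Adding $\theta$ to all the coordinates in $J$ multiplies $\hat y$ by $e^\theta$ and fixes $\hat z$. By (18), every line in this direction meets $\mathcal E_k$ in a set of length $O(t_k^{-\kappa})$. Hence $\mu(\mathcal E_k\cap K_k)\preceq t_k^{-\kappa}$.

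The sets $\mathcal E_k$ depend on the path only through $(f^*,J,r,\kappa)$, which ranges over a countable set. By Corollary 5.1, the fraction of times $j$ in a block with $x(j)\in\mathcal E_j$ tends to zero. This contradicts (20). Therefore $b=\nu$. ∎

## VII. CONVERGENCE OF PERTURBED DYNAMICS

We now show that each action either stays well above the scale of the step size or is played very rarely. Lemma 5.2 will then apply to the subgame formed by the actions of the first kind.

Fix an agent $i$, an action $s$, an integer $L_0\ge1$ and $\delta\in[0,\gamma/8]$. Put $\eta=\gamma/8$ and
$$L_k=L_0k^\delta,\quad y_k=x_{is}(k),\quad p_k=\sigma_{is}(k),\quad h_k=h_{is}(x(k)),\quad v_k=\frac{y_k}{\epsilon_kL_k}.$$
We omit the index $k$ where convenient. Let $D=R_i(\alpha(k))\,(1_{\{\alpha_i(k)=s\}}-y)$. For large $k$, we have $v\le k$, $y/2\le p\le y+\lambda$, and
$$v_{k+1}=(1+a_k)(v+D/L),\qquad0\le a_k\le C/k.$$
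Since $\mathbb E_kD=p\,h_{is}(\sigma)+(p-y)u_i(\sigma)$ and $-\lambda y\le p-y\le\lambda$, we also have
$$p(h-C\lambda)\le\mathbb E_kD\le ph+C\lambda,\qquad\mathbb E_k[|D|+D^2]\le Cp.\tag{21}$$

*Lemma 7.1 (Advantageous actions are rarely tried):* Almost surely,
$$\sum_k1_{\{L_kh_k\ge2\}}\,\frac{p_kh_k}{L_k(1+v_k)^{1+\eta}}<\infty.$$

*Proof:* Let $\psi(v)=1-(1+\kappa v)^{-\eta}$, where $\kappa>0$ is small, and put $\Delta\psi=\psi(v+D/L)-\psi(v)$. Since $|\psi''|\le2\kappa\psi'$,
$$|\Delta\psi|\le2\psi'(v)|D|/L,\qquad\Delta\psi\ge\psi'(v)\,(D/L-2\kappa D^2/L^2).$$
By (21), for large $k$,
$$\mathbb E_k\Delta\psi\ge\psi'(v)\,\frac{ph}{2L}\qquad\text{whenever }Lh\ge1.$$

Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\chi=\chi_0^m$, with an integer $m\ge1+2/\gamma$. Consider the bounded process $W_k=\chi(L_kh_k)\psi(v_k)$. Below, $\chi_0$, $\chi$ and $\chi'$ are evaluated at $L_kh_k$, and $\Delta\chi$ is the increment of $\chi(L_kh_k)$. Since $\psi$ is increasing,
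$$W_{k+1}-W_k\ge\chi\,\Delta\psi+\psi(v)\,\Delta\chi+\Delta\chi\,\Delta\psi.$$

The increment of $L_kh_k$ is $O(L\epsilon)$. By (4) and Lemma 4.2, its conditional mean is $O(L\epsilon k^{-\gamma})$ for large $k$. Hence
$$|\mathbb E_k\Delta\chi|\le C|\chi'|L\epsilon k^{-\gamma}+CL^2\epsilon^2,\qquad\mathbb E_k|\Delta\chi\,\Delta\psi|\le C\epsilon\,\psi'(v)\,p\le CL\epsilon^2.$$
With $A_k=\chi\,\psi'(v)\,ph/(4L)\ge0$, we obtain
$$\mathbb E_k[W_{k+1}-W_k]\ge2A_k-C|\chi'|\psi(v)\,\epsilon k^{-7\gamma/8}-CL^2\epsilon^2.\tag{22}$$
The last term is summable.

For $v\le k$, we have $v\psi'(v)\ge C^{-1}k^{-\eta}\psi(v)$. Also, $p\ge\epsilon Lv/2$, and $h\ge1/L$ wherever $\chi>0$. Therefore
$$A_k\ge C^{-1}\chi\,\psi(v)\,\epsilon k^{-\gamma/4}.$$
If $\chi_0\ge k^{-\gamma/2}$, then $|\chi'|\le Ck^{\gamma/2}\chi$, and the middle term of (22) is at most $A_k$ in modulus for large $k$. Otherwise $|\chi'|\le C/k$, and that term is $O(\epsilon_k/k)$, which is summable. Proposition 4.1a now gives $\sum_kA_k<\infty$. ∎

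*Lemma 7.2 (Dichotomy):* Almost surely, every action $s$ of every agent $i$ has one of the following properties.

- It is *persistent*: for some $\delta>0$, $x_{is}(k)\ge\epsilon_kk^\delta$ for all large $k$.
- It is *rare*: the number of times it is played up to time $k$ is $\preceq1$.

*Proof:* Take $L_0=1$, $\delta>0$ and $M=48/R_{\min}^2$, and put $W_k=e^{-Mv_k}$. When $y\le1/2$, we have $\mathbb E_kD^2\ge pR_{\min}^2/4$. Use (21) and the inequality $e^{-z}\ge1-z+z^2/3$, valid for $|z|\le1$. For large $k$ and $y\le1/2$,
$$\mathbb E_k[W_{k+1}-W_k]\ge Me^{-Mv}\,\frac pL\Big(-h+\frac4L-Ck^{-\tau}\Big)-\frac{C\lambda}L.$$
The term $Ck^{-\tau}$ accounts for $a_k$, because $\mathbb E_k[v+D/L]\le Cp/(\epsilon L)$. When $y>1/2$, we have $e^{-Mv}\le\exp(-ck^{\nu-\delta})$, so the same bound holds up to a summable error.

For large $k$, the expression in parentheses is at least $1/L-h1_{\{Lh\ge2\}}$. Moreover, $\sum_k\lambda_k/L_k<\infty$. By Lemma 7.1 and Proposition 4.1a, $v_k$ converges in $[0,\infty]$, and
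$$\sum_ke^{-Mv_k}p_kk^{-2\delta}<\infty.$$

Apply this to every rational $\delta\in(0,\gamma/8]$. If the limit of $v_k$ is positive for one of them, the action is persistent. Otherwise $\sum_kp_kk^{-2\delta}<\infty$ for all of them. Proposition 4.1b then gives $\sum_k1_{\{\alpha_i(k)=s\}}k^{-2\delta}<\infty$, so the action is rare. ∎

**Theorem 7.1 (Limit points and rates):** *Consider a finite weighted potential game, and let Assumptions 3.1 and 3.2 hold. For every initial condition, almost surely, $x(k)$ converges to a profile $x^*$ with the following properties.*

*a) The profile $x^*$ is flat.*

*b) The convergence satisfies*
$$|f(x(k))-f(x^*)|\preceq k^{-\nu},\qquad\limsup_{k\to\infty}\frac{|x(k)-x^*|}{k^{1/2-\nu}\sqrt{\log\log k}}<\infty,$$
*and the upper limit is positive if $x^*$ is not pure.*

*c) For every agent $i$ with $\sum_k\zeta_i(k)=\infty$, the strategy $x_i^*$ is a best reply to $x^*_{-i}$.*

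*Proof:* Every agent has a persistent action, since its actions cannot all be rare. There are finitely many subgames. We may therefore fix a subgame $B$, construct its shadow $\tilde x$, and work on the event that each $B_i$ is the set of persistent actions of agent $i$.

Put $I_k=1_{\{\alpha(k)\notin B\}}$ and $d_k=\max_i|x_i(k)-\tilde x_i(k)|$. By Lemma 7.2, $\sum_{j\le k}I_j\preceq1$. When $I_k=0$, the two processes apply the same contraction. Thus
$$d_{k+1}\le(1-R_{\min}\epsilon_k)\,d_k+C\epsilon_kI_k.$$
Since $\nu<1$, we have $\epsilon_k/\epsilon_{k+1}=1+o(\epsilon_k)$. For large $k$, it follows that
$$\frac{d_{k+1}}{\epsilon_{k+1}}+\frac{R_{\min}}2\,d_k\le\frac{d_k}{\epsilon_k}+CI_k.$$
Summation gives
$$d_k\preceq\epsilon_k,\qquad\sum_{j\le k}d_j\preceq1.\tag{23}$$

By persistence and (23), there is $\delta>0$ such that $\tilde x_{is}(k)\ge\epsilon_kk^\delta\ge1/k$ for all $i$, all $s\in B_i$ and all large $k$. Consequently,
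$$H_k\le\frac{C(d_k+\lambda_k)^2}{\epsilon_kk^\delta}\preceq(d_k+\lambda_k)\,k^{-\delta}.$$
This is summable, by (23) and Assumption 3.2.

Apply Proposition 6.1 to the weighted potential game $B$, and then Lemma 5.2. Almost surely on our event, the shadow converges and satisfies a) and b). Since $d_k\preceq k^{-\nu}$, the same is true of $x(k)$.

For c), suppose that $h_{is}(x^*)>0$. Apply Lemma 7.1 with $\delta=0$ and an integer $L_0>2/h_{is}(x^*)$. This gives $\sum_kp_k(1+v_k)^{-1-\eta}<\infty$. If $v_k\le1$, the summand is at least $\zeta_i(k)/(4m_i)$. If $v_k>1$, it is at least $C^{-1}k^{-\nu-\eta}$, which exceeds $\zeta_i(k)$ for large $k$, because $\nu+\eta<1$. Hence $\sum_k\zeta_i(k)<\infty$. ∎

## VIII. SPECIALIZATION TO LOCAL PERTURBATIONS

### A. Convergence to Nash equilibria

Consider perturbations of the form
$$\zeta_i(k)=\bar\zeta_i(x_i(k))/k,\tag{24}$$
where $\bar\zeta_i$ is continuous with values in $[0,1]$. Choosing $\bar\zeta_i$ requires no knowledge of the payoffs.

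*Corollary 8.1 (Exact Nash equilibria):* Consider a finite weighted potential game under Assumption 3.1 and (24).

a) If each $\bar\zeta_i$ is positive on the boundary of the simplex, then almost surely $x(k)$ converges to a flat Nash equilibrium, at the rates of Theorem 7.1.

b) If the game has no ties and each $\bar\zeta_i$ is positive at the vertices, then almost surely $x(k)$ converges to a strict Nash equilibrium $x^*$, and $|x(k)-x^*|\preceq k^{-\nu}$.

*Proof:* a) If $x_i^*$ lies on the boundary, then $\sum_k\zeta_i(k)=\infty$, and Theorem 7.1c applies. Otherwise, flatness makes agent $i$ indifferent among all its actions.

b) The limit is flat, and hence pure. It is a Nash equilibrium by Theorem 7.1c, and it is strict because there are no ties. Near a strict equilibrium, $f(x^*)-f(x)\ge c|x-x^*|$, so the rate follows from Theorem 7.1b. ∎

Part b) applies to the perturbation function of [1], which acts only near the vertices, once it is divided by $k$. The game may have degenerate mixed equilibria, or continua of them, in any face.

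### B. Sharpness

*Proposition 8.1 (Sharpness):* In the setting of Theorem 7.1, suppose that some agent has at least two actions.

a) Let $R_i\equiv1$, and start at the barycenter with $k_0$ large. Then $x^*$ is not pure with positive probability. Thus "flat" cannot be replaced by "pure", and the order $\ell_k$ is attained.

b) In the setting of Corollary 8.1b, almost surely $\limsup_kk^\nu|f(x(k))-f(x^*)|>0$.

c) If $\sum_k\lambda_k<\infty$ and $x(k_0)\in\boldsymbol\Delta^\circ$, then every pure profile, whether or not it is an equilibrium, is the limit with positive probability.

*Proof:* a) Here $g\equiv0$. The total drift in (4) and the total variance of its martingale part tend to zero as $k_0\to\infty$. By Doob's inequality, the process stays near the barycenter with positive probability.

b) By the conditional Borel–Cantelli lemma, an action outside the support of $x^*$ is played infinitely often. After each such play, $|x(k+1)-x^*|\ge R_{\min}\epsilon_k$. Now use $f(x^*)-f(x)\ge c|x-x^*|$.

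c) We follow the argument of [1, Proposition 6.1]. While a profile $\alpha$ is repeated, $\sigma_{i\alpha_i}(k)>0$ and $1-\sigma_{i\alpha_i}(k)\le e^{-R_{\min}t_k}+\lambda_k$. This bound is summable, so $\alpha$ is repeated forever with positive probability. ∎

### C. Constant perturbations

The tools of Section V also apply when the perturbation does not decay.

*Proposition 8.2 (Non-convergence to interior null sets):* Consider any finite game under Assumption 3.1, with any perturbation. Let $\mathcal Z\subset\boldsymbol\Delta^\circ$ be compact and of Lebesgue measure zero. Suppose that all perturbations vanish whenever $x(k)$ is in a fixed neighborhood of $\mathcal Z$. Then $\mathbb P[\operatorname{dist}(x(k),\mathcal Z)\to0]=0$.

*Proof:* Let $\mathcal Z^\delta$ be the $\delta$-neighborhood of $\mathcal Z$. By Fatou's lemma and Proposition 5.1, the event in question has $\mathbb Q$-probability at most $C\mu(\mathcal Z^\delta)$ for every $\delta>0$. It is therefore $\mathbb Q$-null.

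Take the shadow with $B=\mathcal A$. It satisfies $|\tilde x(k)-x(k)|\le Ce^{-R_{\min}t_k}$. If $x(k)$ approaches $\mathcal Z$, then so does $\tilde x(k)$, and $\sum_kH_k<\infty$. Apply Lemma 5.2. ∎

Under [1, Property 5.1], the interior stationary points form a compact subset of $\boldsymbol\Delta^\circ$. This set is null, because it lies in the zero set of a nonzero polynomial. The perturbation of [1] vanishes near it when the threshold $\beta$ of that paper is close to one. Hence, for $\nu<1$, the perturbed scheme of [1] almost surely does not converge to the set of interior stationary points, whether or not the two conditions of [1, Proposition 8.2] hold.

## IX. CONCLUSIONS

In weighted potential games with positive payoffs, reward-inaction learning with $1/2<\nu<1$ and perturbations of size at most $k^{-1+o(1)}$ converges almost surely to a single flat profile. The rate bounds have exponents that do not depend on the game and are sharp over this class. A perturbation of order $1/k$ near the boundary makes the limit an exact Nash equilibrium, while a summable perturbation does not. The results are asymptotic and give no bound on the transient. The endpoint $\nu=1$ and more slowly decaying perturbations are not covered.

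## REFERENCES

[1] G. C. Chasparis, J. S. Shamma, and A. Rantzer, "Perturbed learning automata in potential games," in *Proc. IEEE Conf. Decision and Control*, 2011.

[2] G. C. Chasparis, J. S. Shamma, and A. Rantzer, "Nonconvergence to saddle boundary points under perturbed reinforcement learning," *Int. J. Game Theory*, vol. 44, 2015.

[3] G. C. Chasparis, "Stochastic stability of perturbed learning automata in positive-utility games," arXiv:1709.05859.

[4] E. Hopkins and M. Posch, "Attainability of boundary points under reinforcement learning," *Games Econ. Behav.*, vol. 53, 2005.

[5] D. Lamberton, G. Pagès, and P. Tarrès, "When can the two-armed bandit algorithm be trusted?" *Ann. Appl. Probab.*, vol. 14, 2004.

[6] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, 1990.

[7] V. B. Tadić, "Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema," arXiv:0907.1020.

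[8] S. Dereich and S. Kassing, "Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes," arXiv:2102.09385.

[9] R. Kleinberg, G. Piliouras, and É. Tardos, "Multiplicative updates outperform generic no-regret learning in congestion games," in *Proc. ACM STOC*, 2009.

[10] J. Cohen, A. Héliou, and P. Mertikopoulos, "Learning with bandit feedback in potential games," in *Advances in Neural Information Processing Systems*, 2017.

[11] "Does regret matching converge in potential games?" arXiv:2612.30801, 2026.

[12] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

[13] L. Flokas, E.-V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos, and G. Piliouras, "No-regret learning and mixed Nash equilibria: They do not mix," arXiv:2010.09514.

[14] A. Giannou, E.-V. Vlatakis-Gkaragkounis, and P. Mertikopoulos, "Survival of the strictest: Stable and unstable equilibria under regularized learning with partial information," arXiv:2101.04667.

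[15] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, 1996.

[16] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. Academic Press, 1971.

[17] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975.

[18] S. Łojasiewicz, *Ensembles semi-analytiques*. IHÉS lecture notes, 1965.

[19] M. F. Norman, *Markov Processes and Learning Models*. Academic Press, 1972.
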